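# Exact local minimax risk in the uniform model: A taut-string solution for arbitrary functionals and neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takatsu and Kuchibhotla (2024) bound the minimax risk from below without requiring a differentiable functional or a regular model. We ask what this risk equals in their irregular example, $\mathrm{Unif}(0,\theta)$, when the functional and the neighborhood are arbitrary. We show that a left-to-right scan of the parameter set determines it for every sample size. For the endpoint $\theta$, we obtain the minimax estimator on every compact interval, and the limiting local minimax risk in closed form at every radius. Earlier exact solutions cover short intervals, where two points are least favorable. Beyond that range the least favorable prior acquires a density. For $\max(\theta-\theta_0,0)^\alpha$, we prove that two points give the exact local asymptotic minimax constant if and only if $\alpha\le\alpha_*\approx0.3632$.

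*Keywords:* Local minimaxity, Irregular statistical models, Non-differentiable functionals, Least favorable prior, Bounded parameter space, Taut string

## 1 Introduction

The quality of a non-asymptotic lower bound is hard to judge when the quantity it bounds is unknown. For a real functional $\psi$ and a parameter set $\Theta_0$, that quantity is
$$
\mathcal R(\psi,\Theta_0):=\inf_T\,\sup_{\theta\in\Theta_0}\mathbb E_\theta|T-\psi(\theta)|^2 .\tag{1}
$$
Takatsu and Kuchibhotla (2024) give general lower bounds on (1). They illustrate non-differentiability with powers of $\max(\theta,0)$ in regular models. They illustrate irregularity with the endpoint of $n$ IID observations from $\mathrm{Unif}(0,\theta)$. Their conclusion raises the issue of sharpness at finite sample sizes.

This manuscript asks what (1) equals when the two difficulties occur together. In the uniform model the irregularity makes an exact answer possible. The risk at $\theta$ depends only on the values of $T$ on $[0,\theta]^n$, so a minimax estimator can be built in increasing order of $\theta$.

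### 1.1 Summary of main results

First, Theorem 2 treats an arbitrary functional on a finite parameter set. Given a level $r$, one scan produces either an estimator with maximum risk at most $r$ or a prior with Bayes risk at least $r$. The theorem allows general convex losses. For squared loss, finite subsets determine (1) on any $\Theta_0$.

Second, Theorem 3 solves the problem for $\psi(\theta)=\theta$, on every compact interval and for every $n$, through one scalar differential equation. Theorem 4 integrates this equation in the local limit:
$$
\lim_{n\to\infty}n^2\,\mathcal R\big(\theta,\{|\theta-\theta_0|<c/n\}\big)=\theta_0^2\,V(2c/\theta_0).
$$
The graph of $V$ has an elementary parametrization, and
$$
V(L)=1-\frac{4\pi^2}{(L+\kappa)^2}+O(L^{-5}),\qquad \kappa\approx5.297 .
$$
For one observation and $\theta\in(0,1]$, the minimax risk is $\frac14e^{-2\pi/(3\sqrt3)}$.

Third, Theorem 6 concerns $\max(\theta-\theta_0,0)^\alpha$ for $0<\alpha<1$. Its local asymptotic minimax constant equals
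$$
\theta_0^{2\alpha}\,\max_{h>0}\frac{h^{2\alpha}}{(1+e^{h/2})^2}
$$
when $\alpha\le\alpha_*$, and is strictly larger otherwise.

### 1.2 Motivation

#### 1.2.1 Limitations of general lower bounds

For the uniform endpoint, the limit $V(\infty)=1$ is classical (Ibragimov and Has'minskii, 1981; Korostelev and Korosteleva, 2011). The Hellinger bounds evaluated by Takatsu and Kuchibhotla (2024) give $0.0635^2$ and $0.0558$. Merhav (2024) obtains $0.2414$ by testing and then refines it. Young (2026) sharpens both the van Trees inequality and its generalized form. These inequalities apply to many models, but they do not identify the risk at a given radius.

For non-differentiable functionals, the efficiency theory of Song (2014) assumes a Gaussian limit experiment. At a cusp with $\alpha<1$, Takatsu and Kuchibhotla (2024) find the rate in regular models and leave the constant unevaluated.

#### 1.2.2 Existing exact results on bounded parameter sets

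For a bounded normal mean, least favorable priors have finite support (Ghosh, 1964). The solution is explicit on short intervals (Casella and Strawderman, 1981) and known to second order on long ones (Levit, 1980; Bickel, 1981).

Eichenauer (1986) and Berry (1993) treat the exponential location model, and Chen and Eichenauer (1988) treat uniform families. They obtain two-point least favorable priors on short intervals; van Eeden (2006) surveys the subject. That regime appears below for completeness and is not new. We know of no earlier solution for intervals of arbitrary length.

Our scan is modeled on the taut-string algorithm of nonparametric regression (Davies and Kovac, 2001; Dümbgen and Kovac, 2009). There the constraints come from the data. Here they are risk constraints, and the Lagrange multipliers form a prior.

**Organization.** Section 2 describes the model, and Section 3 gives the exact solutions. Section 4 takes the local limit. Section 5 contains applications and Section 6 concludes. All proofs are in the appendices.

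**Notation.** We write $x_+=\max(x,0)$, and $\|\cdot\|_\theta$ for the norm of $L_2(P_\theta)$.

## 2 Setup and background

### 2.1 Preliminaries

**Definition 1 (Nested model).** Let $\mu$ be a $\sigma$-finite measure, and let $A_\theta$ be measurable sets that increase with a real parameter $\theta$. Suppose that $w(\theta):=\mu(A_\theta)$ is positive, finite and strictly increasing. The family $P_\theta:=\mu(\cdot\cap A_\theta)/w(\theta)$ is called *nested*.

An IID sample from $\mathrm{Unif}(0,\theta)$ is nested, with $A_\theta=[0,\theta]^n$ and $w(\theta)=\theta^n$. So is a sample from any one-sided truncation family, after reversing the parameter if needed.

The uniform model has a convenient logarithmic form. Fix $\theta_0>0$, and put $s=n\log(\theta/\theta_0)$ and $X=n\log(\max_iX_i/\theta_0)$. Then $X$ is sufficient and, for every $n$,
$$
X\text{ has density } e^{x-s}\,I(x\le s).\tag{2}
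$$
We write $\phi(s)$ for the functional on this scale.

### 2.2 Minimax risk via finite submodels

The following facts are standard.

**Lemma 1.** *In a nested model:*

1. *$\mathcal R(\psi,\Theta_0)$ is the supremum of $\mathcal R(\psi,F)$ over finite $F\subseteq\Theta_0$.*
2. *$|\mathcal R(\psi,\Theta_0)^{1/2}-\mathcal R(\tilde\psi,\Theta_0)^{1/2}|\le\sup_{\Theta_0}|\psi-\tilde\psi|$ whenever the risks are finite.*
3. *For $\theta<\theta'$,*
$$
\mathcal R(\psi,\{\theta,\theta'\})^{1/2}=\frac{|\psi(\theta')-\psi(\theta)|}{1+\sqrt{w(\theta')/w(\theta)}} .
$$
*The minimax estimator is unique almost everywhere on $A_{\theta'}$. It is constant on $A_\theta$ and equals $\psi(\theta')$ on $A_{\theta'}\setminus A_\theta$.*

## 3 Exact minimax risk in nested models

### 3.1 Arbitrary functionals

Take $\theta_1<\dots<\theta_m$ and abbreviate $A_i=A_{\theta_i}$, $w_i=w(\theta_i)$ and $\psi_i=\psi(\theta_i)$. Put $A_0=\emptyset$ and $w_0=0$. The loss at $\theta_i$ may be any convex function $\ell_i:\mathbb R\to[0,\infty)$ that vanishes exactly at $\psi_i$.

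**The scan at level $r>0$.** Start with $j=0$. At the beginning of a round, $T$ has been defined on $A_j$. For $i>j$, let
$$
I_i:=\Big\{\tau\in\mathbb R:\ \int_{A_j}\ell_i(T)\,d\mu+(w_i-w_j)\,\ell_i(\tau)\le r\,w_i\Big\}.
$$
These are the values that can be held on $A_i\setminus A_j$ while keeping the risk at $\theta_i$ at most $r$. Each $I_i$ is either empty or a compact interval containing $\psi_i$.

If $I_{j+1}\cap\dots\cap I_m$ is nonempty, assign one of its elements to $A_m\setminus A_j$ and stop with *success*.

Otherwise, let $u$ be the first index with $I_{j+1}\cap\dots\cap I_u=\emptyset$. Put $C=I_{j+1}\cap\dots\cap I_{u-1}$, with $C=\mathbb R$ if $u=j+1$. Let $\tau$ be the point of $C$ nearest to $\psi_u$.

- If $\tau<\psi_u$, choose $v\in(j,u)$ with $\tau=\max I_v$.
- If $\tau>\psi_u$, choose $v\in(j,u)$ with $\tau=\min I_v$.
- If $\tau=\psi_u$, put $v=u$.

Set $T=\tau$ on $A_v\setminus A_j$ and call $\theta_v$ a *knot*. In the third case, stop with *failure*. In the first two cases, begin a new round with $j=v$.

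**Theorem 2.** *The scan stops within $m$ rounds. If it succeeds, $T$ has maximum risk at most $r$. If it fails, some prior supported on the knots has Bayes risk at least $r$. Consequently,*
$$
\inf_T\max_{i\le m}\mathbb E_{\theta_i}\ell_i(T)=\inf\{r>0:\text{the scan at level } r\text{ succeeds}\}.
$$

No continuity or monotonicity of $\psi$ is needed. For squared loss, each $I_i$ is found from $\int_{A_j}T\,d\mu$ and $\int_{A_j}T^2d\mu$ by solving a quadratic equation. One scan therefore takes $O(m^2)$ arithmetic operations and square roots.

### 3.2 From finite sets to intervals

On an interval the knots can fill a continuum, along which the risk is constant. Consider model (2) with $s\in[s_-,s_+]$, and a functional satisfying
$$
p:=\phi'>0,\qquad p'=\gamma p\quad\text{for a constant }\gamma\in[0,1].
$$
The endpoint $\theta=\theta_0e^{s/n}$ has $\gamma=1/n$. Its local limit $\phi(s)=s$ has $\gamma=0$.

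For $0<\rho\le\phi(s_+)-\phi(s_-)$, let $z$ be the positive solution of
$$
zz'=pz-p^2+\tfrac{1-\gamma}2(\rho^2-z^2),\qquad z(s_-)=\sqrt{\rho^2+2\rho\,p(s_-)} .\tag{3}
$$
Let $a\ge s_-$ be the first point at which $\phi+z\ge\phi(s_+)$, and define
$$
T_\rho(x):=\begin{cases}\phi(s_-)+\rho,&x\le s_-,\\ \phi(x)+z(x),&s_-<x\le a,\\ \phi(s_+),&x>a.\end{cases}\tag{4}
$$
Call $\rho$ *balanced* if $a$ exists, $T_\rho$ is nondecreasing, and its risk at $s_+$ equals $\rho^2$.

**Theorem 3.** *There is exactly one balanced $\rho$. The minimax risk is $\rho^2$, and $T_\rho$ is the almost everywhere unique minimax estimator. A least favorable prior consists of atoms at $s_-$ and $s_+$ and a positive density on $(s_-,a)$. If $a>s_-$, no finitely supported prior is least favorable.*

In the original units, the middle piece of (4) is $Y+z(Y)$, where $Y=\max_iX_i$ and
$$
z\frac{dz}{dy}=z-\frac yn+\frac{(n-1)(\rho^2-z^2)}{2y},\qquad z(\theta_-)^2=\rho^2+\frac{2\rho\,\theta_-}n .\tag{5}
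$$
Here $\theta_-$ is the left endpoint of the parameter interval.

## 4 Asymptotic properties

Let $V(L)$ be the minimax risk for estimating $s\in[0,L]$ in model (2). Define $L_0\approx0.913$ and $g_\infty\approx0.4216$ as the positive roots of
$$
Le^{L/2}(e^{L/2}+2)=2(1+e^{L/2})\qquad\text{and}\qquad e^g-1-g=g^2(1-g).
$$

**Theorem 4 (Local minimax risk at every radius).** *For $n$ observations from $\mathrm{Unif}(0,\theta)$ and every $c>0$,*
$$
\lim_{n\to\infty}n^2\,\mathcal R\big(\theta,\{|\theta-\theta_0|<c/n\}\big)=\theta_0^2\,V(2c/\theta_0).
$$
*The function $V$ is given as follows.*

1. *If $L\le L_0$, then $V(L)=L^2/(1+e^{L/2})^2$.*
2. *The graph of $V$ over $(L_0,\infty)$ consists of the points $(L,r)$ given, for $g\in(g_\infty,L_0)$, by*
$$
r=\frac{g^2(1-g)}{e^g-1-g},\qquad
L=g+\Big[\log\big((z-1)^2+\varepsilon^2\big)+\frac2\varepsilon\arctan\frac{z-1}\varepsilon\Big]_{z=g}^{z=\sqrt{r+2\sqrt r}},\tag{6}
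$$
*where $\varepsilon=\sqrt{1-r}$.*
3. *As $L\to\infty$, $V(L)=1-4\pi^2(L+\kappa)^{-2}+O(L^{-5})$, where*
$$
\kappa=\frac2{\sqrt3-1}+\frac2{1-g_\infty}-g_\infty-2\log\frac{\sqrt3-1}{1-g_\infty}.
$$

The parameter $g$ is the length of the gap in the support of the least favorable prior. The table compares $V$ with the hardest two-point subproblem.

| $L$ | $V(L)$ | Hardest two points | $1-4\pi^2/(L+\kappa)^2$ |
|---|---|---|---|
| 1.866 | 0.301 | 0.277 | 0.231 |
| 5.140 | 0.648 | 0.310 | 0.638 |
| 10.365 | 0.840 | 0.310 | 0.839 |

**Remark 1 (Comparison with regular models).** The correction $-4\pi^2/L^2$ is the same as for a normal mean on an interval of length $L$ (Levit, 1980; Bickel, 1981). Convergence is slow: $V$ reaches $0.99$ only near $L=57.5$.

## 5 Applications: Exact minimax constants

### 5.1 A single observation

**Example 1.** One observation is drawn from $\mathrm{Unif}(0,\theta)$, where $0<\theta\le1$, and the target is $\theta$.

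**Corollary 5.** *In Example 1, the minimax risk is $\frac14e^{-2\pi/(3\sqrt3)}\approx0.0746$.*

By Lemma 1, the hardest two-point subproblem gives $1/16$.

### 5.2 Non-differentiable functionals

**Example 2.** There are $n$ observations from $\mathrm{Unif}(0,\theta)$, and the target is $\psi_\alpha(\theta)=(\theta-\theta_0)_+^\alpha$ with $0<\alpha\le1$.

For $\alpha=1$, Theorem 3 gives the exact risk over $|\theta-\theta_0|\le\delta$ for every $n$ and every $\delta<\theta_0$. Indeed, the minimax estimator of $\theta-\theta_0$ on $[\theta_0,\theta_0+\delta]$ equals $\rho$ when $Y\le\theta_0$. Its risk is therefore also $\rho^2$ at each $\theta<\theta_0$.

For $\alpha<1$, let $K_\alpha$ be the minimax risk for $\phi(s)=\max(s,0)^\alpha$ over $s\in\mathbb R$ in model (2). Put
$$
\rho_\alpha:=\max_{h>0}\frac{h^\alpha}{1+e^{h/2}} .
$$
The maximizer $h=h_\alpha$ solves $\alpha=h/\{2(1+e^{-h/2})\}$ and increases with $\alpha$. Hence the condition
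$$
e^{h_\alpha}\le2\Big(1+\frac{1-\alpha}{h_\alpha}\Big)\tag{7}
$$
holds exactly on an interval $(0,\alpha_*]$. Numerically, $\alpha_*\approx0.3632$.

**Theorem 6 (When two points are least favorable).** *For $0<\alpha<1$,*
$$
\lim_{c\to\infty}\liminf_{n\to\infty}n^{2\alpha}\,\mathcal R\big(\psi_\alpha,\{|\theta-\theta_0|<c/n\}\big)=\theta_0^{2\alpha}K_\alpha ,
$$
*and the same holds with $\limsup$. If $\alpha\le\alpha_*$, then $K_\alpha=\rho_\alpha^2$, and a minimax estimator in model (2) is*
$$
T(x)=\begin{cases}\rho_\alpha,&x\le0,\\ \max(x,h_\alpha)^\alpha,&x>0.\end{cases}\tag{8}
$$
*If $\alpha>\alpha_*$, then $K_\alpha>\rho_\alpha^2$.*

For instance, $K_{1/3}\approx0.1427$.

**Remark 2 (Two points versus mixtures).** Takatsu and Kuchibhotla (2024) turn to mixtures because two-point inequalities lose the sharp constant in regular problems. In the uniform model, two points recover only $31\%$ of the constant at $\alpha=1$. At a sufficiently sharp cusp they lose nothing, even though the local parameter set is the whole line.

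## 6 Concluding remarks

In nested models, the minimax risk of any real functional is determined by a scan, and several basic cases have explicit solutions. These give exact benchmarks for non-asymptotic lower bounds.

Some questions remain. For $\alpha_*<\alpha<1$, Lemma 1 and Theorem 2 determine $K_\alpha$, but we have no closed form. We have not integrated (5) in elementary terms for $1<n<\infty$. The scan also uses both a real target and nested supports, so it does not cover vector functionals or $\mathrm{Unif}(\theta,\theta+1)$.

## Appendix A Proofs for general nested models

### A.1 Proof of Lemma 1

For part 1, let $r$ be the supremum, which we may assume finite. For each finite $F$, choose $T_F$ with risk at most $r+1/|F|$ on $F$. Take an ultrafilter on the finite subsets that contains $\{F:\theta\in F\}$ for every $\theta$.

When $\Theta_0$ is infinite, $T_F$ has a weak limit in each $L_2(P_\theta)$ along this ultrafilter, and the limit has risk at most $r$ at $\theta$. Restriction from $L_2(P_{\theta'})$ to $L_2(P_\theta)$ is bounded for $\theta<\theta'$, so the limits agree. Gluing them along a countable cofinal subset of $\Theta_0$ gives one estimator with maximum risk at most $r$. The reverse inequality and the finite case are immediate.

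Part 2 is the triangle inequality.

For part 3, put $\omega=\sqrt{w(\theta')/w(\theta)}$. If both risks are at most $\rho^2$, then $\|T-\psi(\theta)\|_\theta\le\rho$ and $\|T-\psi(\theta')\|_\theta\le\omega\rho$. Thus $|\psi(\theta')-\psi(\theta)|\le(1+\omega)\rho$. Equality forces $T$ to be the corresponding intermediate constant on $A_\theta$, and to equal $\psi(\theta')$ on $A_{\theta'}\setminus A_\theta$. This estimator attains the bound. ∎

### A.2 Proof of Theorem 2

The index $j$ increases in every round that does not stop. Each assigned value lies in $I_i$ for every index $i$ that it covers, except for the last index of a failing round. Later assignments do not affect these risks. This proves termination and the claim about success.

Suppose that the scan fails. Let $v_1<v_2<\cdots$ be the indices of the knots and $\tau_1,\tau_2,\ldots$ the assigned values. At every knot but the last, the risk equals $r$, because $\tau_k$ is an endpoint of $I_{v_k}$. At the last knot it exceeds $r$, because $\psi_u\in C$ and $C\cap I_u=\emptyset$.

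**Direction of the steps.** Consider a round $k$ with $\tau_k<\psi_u$. We claim that
$$
\psi_{v_k}\le\tau_k\le\tau_{k+1}.\tag{9}
$$
The first inequality holds because $\tau_k=\max I_{v_k}$.

For the second, mark the objects of the next round with primes. Continuing with the value $\tau_k$ gives the same risks as holding it from the start of round $k$. Hence $\tau_k\in I_i'$ for $v_k<i<u$, and $\tau_k\notin I_u'$. It follows that $u'\ge u$ and $I'_u\subset(\tau_k,\infty)$.

If $u'=u$, then $\tau_k\in C'$, so the point of $C'$ nearest to $\psi_u$ is at least $\tau_k$. If $u'>u$, then $\tau_{k+1}\in C'\subseteq I_u'$. This proves (9). When $\tau_k>\psi_u$, the same argument reverses both inequalities.

**The prior.** Let $K$ be the first index with $\tau_K=\psi_{v_K}$. It exists because the scan fails. We construct $\lambda_K=1$ and $\lambda_{K-1},\dots,\lambda_1\ge0$ such that $\tau_k$ minimizes
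$$
G_k:=\sum_{l=k}^K\lambda_l\,\ell_{v_l}.
$$
This holds for $k=K$. Suppose that it holds for $k+1$, and that (9) applies to round $k$. Then $G_{k+1}$ has a subgradient $d_1\le0$ at $\tau_k$. Since $\tau_k>\psi_{v_k}$, the function $\ell_{v_k}$ has a subgradient $d_2>0$ there. Take $\lambda_k=-d_1/d_2$. The reversed case is symmetric.

Put $v_0=0$. For any estimator $S$,
$$
\sum_{k\le K}\lambda_kw_{v_k}\,\mathbb E_{\theta_{v_k}}\ell_{v_k}(S)
=\sum_{k\le K}\int_{A_{v_k}\setminus A_{v_{k-1}}}G_k(S)\,d\mu .
$$
The right side is minimized by $S=T$, for which the left side is at least $r\sum_k\lambda_kw_{v_k}$. The prior with masses proportional to $\lambda_kw_{v_k}$ thus has Bayes risk at least $r$. ∎

## Appendix B Proof of Theorem 3

Write $r=\rho^2$. For a bounded, piecewise continuous estimator in model (2), let $R(s)$ be its risk, and put $b(s)=\phi(s)-\mathbb E_sT$ and $z(s)=T(s)-\phi(s)$. Differentiating the defining integrals gives, at continuity points of $T$,
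$$
b'=p-z-b,\qquad R'=z^2+2pb-R.\tag{10}
$$
Define
$$
B(s,z):=\frac{r-z^2}{2p(s)},\qquad N(s,z):=p(s)\{2z+(1-\gamma)B(s,z)-p(s)\}.
$$
Equation (3) says that $T'=N/z$.

**Step 1: The risk is constant along (3).** Let $T=\phi(s_-)+\rho$ up to $s_-$, and let $T=\phi+z$ afterwards, with $z$ solving (3). Equation (3) is equivalent to $B'=p-z-B$, and $B=b=-\rho$ at $s_-$. Hence $b=B$ along the solution.

Now (10) gives $R'=r-R$ with $R(s_-)=r$, so $R\equiv r$. Since $b^2\le R$, the solution stays in
$$
\Omega:=\{(s,z):z\ge0,\ B(s,z)\ge-\rho\}.
$$

**Step 2: The risk on a constant piece.** Wherever a curve $z(s)$ has $z'=-p$, direct differentiation gives
$$
\frac{d}{ds}N=(1+\gamma)\,p\,(z-2p).\tag{11}
$$
This derivative is negative at every zero of $N$ in $\Omega$. Indeed, if $B\ge0$ at such a zero, then $2z\le p$. If $B<0$, then $z>\rho\ge|B|$, and so $p=2z-(1-\gamma)|B|>z$.

Stop the solution of Step 1 at a point $a$, and hold $T=\tau$ afterwards, where $\phi(a)<\tau\le\phi(a)+z(a)$. Let $d=\phi^{-1}(\tau)$. On $[a,d]$ the curve $\tau-\phi(s)$ stays in $\Omega$, since it decreases and $p$ is nondecreasing. By (11), $N$ has at most one zero along it, and can only change from positive to negative.

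On $[a,d]$, consider
$$
F(s):=e^s\{R(s)-r\}=\int_{-\infty}^a\{T(x)-\phi(s)\}^2e^x\,dx+(e^s-e^a)\{\tau-\phi(s)\}^2-re^s .
$$
As a function of $y=\phi(s)$, this is $e^s\{(\tau-y)^2-r\}$ plus an affine term. Therefore
$$
\frac{d^2F}{dy^2}=-\frac{2e^sN}{p^2}.
$$
So $F$ is first concave and then convex in $y$, where either part may be empty. Also $F(a)=0$, and (10) gives $R'(a+)=\{\tau-\phi(a)\}^2-z(a)^2\le0$. We draw two conclusions.

- **(a)** If $R(d)=r$, then $R\le r$ on $[a,d]$. On the concave part, $F$ lies below its tangent at $a$. On the convex part, it lies below its chord.
- **(b)** If $\tau=\phi(a)+z(a)$ and $N(a,z(a))\le0$, then $R(d)>r$. In this case $F$ is strictly convex and starts with zero value and zero slope.

**Step 3: A balanced value exists.** For $0<\rho\le\phi(s_+)-\phi(s_-)$, follow (3) until the first point $a(\rho)$ at which $N\le0$ or $\phi+z\ge\phi(s_+)$.

We first check that this point is reached with $z>0$. Before stopping, $\phi+z$ is increasing and bounded. The only possible obstruction is therefore $z(s)\to0$ as $s\uparrow s_1$, with $N>0$ before $s_1$. In that case $N(s_1,0)\ge0$. The function $N(s,0)=(1-\gamma)r/2-p^2$ is nonincreasing, so just before $s_1$,
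$$
N(s,z)\ge z\{2p-(1-\gamma)z/2\}>pz .
$$
This gives $z'>0$ there, contradicting $z\to0$. Thus $a(\rho)$ exists and is smaller than $s_+$.

Immediately to the right of $a(\rho)$, one of the stopping inequalities is strict. This is clear if $N<0$ at $a(\rho)$. It follows from (11) if $N=0$, and from $T'>0$ if $N>0$. Continuous dependence of solutions on $\rho$ now shows that $a(\rho)$ is continuous.

Apply Step 2 with $\tau=\min\{\phi(a)+z(a),\phi(s_+)\}$, and put $\Delta(\rho)=R(d)-\rho^2$. This function is continuous. By (b), it is positive whenever $\tau<\phi(s_+)$.

That case occurs for small $\rho$, since then $z(s_-)$ is small and $N(s_-,z(s_-))<0$. At $\rho=\phi(s_+)-\phi(s_-)$, the estimator is the constant $\phi(s_+)$, so $\Delta<0$. Hence $\Delta$ has a zero, and $\tau=\phi(s_+)$ there. This value of $\rho$ is balanced, and $T_\rho'>0$ on $(s_-,a)$.

**Step 4: Every balanced value is minimax.** By Step 1 and (a), the risk of $T=T_\rho$ is at most $r$. It equals $r$ on $[s_-,a]\cup\{s_+\}$. For $s_-\le x\le a$, put
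$$
M(x)=\exp\Big(\int_x^a\frac{T'}{z}\Big).
$$
Let $\Lambda$ have a unit atom at $s_+$, the density $MT'/z$ on $(s_-,a)$, and an atom at $s_-$ of mass
$$
M(s_-)\,\{T(s_-+)-T(s_-)\}/\rho>0 .
$$
On $(s_-,a)$, we have $M'=-MT'/z$ and $(MT)'=-\phi MT'/z$. Integrating and including the atoms gives
$$
T(x)=\frac{\int_{s\ge x}\phi(s)\,\Lambda(ds)}{\Lambda\{s\ge x\}}\qquad\text{for almost every }x\le s_+ .
$$
Thus $T$ is the posterior mean under the prior $Q(ds)\propto e^s\Lambda(ds)$, and its Bayes risk is $r$. It follows that $T$ is minimax and $Q$ is least favorable. In particular, the balanced value is unique.

Every minimax estimator is Bayes for $Q$, so it agrees with $T$ almost everywhere on $(-\infty,s_+]$. Conversely, $T$ is Bayes for every least favorable prior. The Bayes rule of a finitely supported prior is a step function up to the largest support point. When $a>s_-$, the strict increase of $T$ on $(s_-,a)$ would force such a prior to be the point mass at $s_-$, whose Bayes risk is zero. ∎

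We record one formula for later use. Suppose $\phi(a)+z(a)=\phi(s_+)$, and put $g=z(a)$. Then $R(s_+)=e^{a-s_+}\mathbb E_a\{T-\phi(a)-g\}^2$. The condition $R(s_+)=r$ therefore reads
$$
e^{a-s_+}\Big\{r+g^2+\frac{g(r-g^2)}{p(a)}\Big\}=r.\tag{12}
$$

## Appendix C Proofs of the closed forms

### C.1 Proof of Theorem 4

Apply Theorem 3 with $\phi(s)=s$ on $[0,L]$. The estimator $X+1$ has constant risk one and differs from the unique minimax estimator. Hence $r=V(L)<1$.

**Part 1.** If $a=0$, the balance condition gives $\rho=L/(1+e^{L/2})$. This value has $a=0$ exactly when $L^2\le\rho^2+2\rho$, that is, when
$$
L\le\frac{2(1+e^{L/2})}{e^{L/2}(e^{L/2}+2)} .
$$
The right side is decreasing, so this means $L\le L_0$.

**Part 2.** If $L>L_0$, then $a>0$ and $g=z(a)=L-a$. Equation (12) gives the first formula in (6). Equation (3) becomes
$$
2zz'=-\{(z-1)^2+\varepsilon^2\},\qquad z(0)=z_0:=\sqrt{r+2\sqrt r}.
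$$
Separating variables gives the second formula.

The function $r(g)$ in (6) decreases strictly from $2$ to $0$ on $(0,1)$. Thus $r<1$ is equivalent to $g>g_\infty$. The difference $z_0-g$ also decreases strictly in $g$. It vanishes at $g=L_0$, by (12) applied with $L=L_0$. Hence $g\in(g_\infty,L_0)$.

Conversely, take any $g$ in this range and define $(L,r)$ by (6). The solution decreases from $z_0<\sqrt3$ to $g$ in time $L-g$, and (12) holds. By conclusion (b) of Appendix B, $N>0$ at $z=g$. Here $N=2z+(r-z^2)/2-1$ increases on $[0,2]$, so $N>0$ along the whole solution. Thus $\sqrt r$ is balanced and $V(L)=r$.

**Part 3.** By (6), $L\to\infty$ forces $\varepsilon\to0$. Then $g=g_\infty+O(\varepsilon^2)$ and $z_0=\sqrt3+O(\varepsilon^2)$. For $x$ positive and bounded away from zero, $\arctan(x/\varepsilon)=\pi/2-\varepsilon/x+O(\varepsilon^3)$. Substitution in (6) gives
$$
L+\kappa=2\pi/\varepsilon+O(\varepsilon^2).
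$$
Solving for $\varepsilon^2=1-V(L)$ proves the expansion.

**The local limit.** On the scale $s$, the endpoints of the neighborhood converge to $\pm c/\theta_0$. Moreover, $n(\theta-\theta_0)=n\theta_0(e^{s/n}-1)$ converges to $\theta_0s$ uniformly on compact sets. The function $V$ is nondecreasing with range $(0,1)$, so it is continuous. The limit follows from Lemma 1(2) and the monotonicity of $\mathcal R$ in the parameter set. ∎

### C.2 Proof of Corollary 5

Apply Theorem 3 on $[\theta_-,1]$ with $n=1$. By Lemma 1(1), its value $\rho^2$ increases to the desired risk $\rho_0^2>0$ as $\theta_-\downarrow0$. The two-point risk on $\{\theta_-,1\}$ tends to zero, so the middle piece of (4) is present for small $\theta_-$.

Let this piece end at $y=1-g$. Equation (12) becomes $y(r+g^2)+g(r-g^2)=r$, which simplifies to $g^2(y-g)=0$. Hence $y=g=1/2$.

Equation (5) is now $z\,dz/dy=z-y$. It conserves
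$$
\frac12\log(z^2-zy+y^2)+\frac1{\sqrt3}\arctan\frac{2z-y}{\sqrt3\,y}.
$$
At $y=z=1/2$, this equals $-\log2+\pi/(6\sqrt3)$. Its initial value tends to $\log\rho_0+\pi/(2\sqrt3)$. Therefore $\rho_0=\frac12e^{-\pi/(3\sqrt3)}$. ∎

## Appendix D Proof of Theorem 6

The function $n^\alpha\psi_\alpha(\theta_0e^{s/n})$ converges to $\theta_0^\alpha\max(s,0)^\alpha$ uniformly on compact sets. Parts 1 and 2 of Lemma 1 give the stated limit. Part 3, applied to $\{0,h_\alpha\}$, gives $K_\alpha\ge\rho_\alpha^2$. No other pair does better, since $\phi(s+h)-\phi(s)\le h^\alpha$.

Write $h=h_\alpha$, $\omega=e^{h/2}$ and $q=(1-\alpha)/h$. Divide the functional and the estimator (8) by $\rho_\alpha$. The target risk is then one, and
$$
\phi(s)=(1+\omega)(s/h)^\alpha\quad(s\ge0),\qquad p(h)=\frac\omega2,\qquad q=\frac1h-\frac{\omega}{2(1+\omega)} .
$$
Condition (7) reads $\omega^2\le2(1+q)$. The risk of (8) equals one for $s\le0$ and at $s=h$.

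For $0<s\le h$, put $y=\phi(s)$ and $z=1+\omega-y$. Direct calculation gives
$$
F:=e^s\{R(s)-1\}=y(y-2)+(e^s-1)(z^2-1)=\omega^2-2\omega z-e^s(1-z^2).\tag{13}
$$
Let $k=1/\alpha$ and $\eta=2/\omega$. For $0\le z<\min(1,\omega/2)$, the last expression shows that $F\le0$ if and only if
$$
D(z):=h\Big(1-\frac z{1+\omega}\Big)^k-h-\log(1-\eta z)+\log(1-z^2)\ge0 .
$$
We have $hk/(1+\omega)=\eta$ and $(k-1)/(1+\omega)=\eta q$. Therefore $D(0)=D'(0)=0$ and
$$
D''(z)=\eta^2q\Big(1-\frac z{1+\omega}\Big)^{k-2}+\frac{\eta^2}{(1-\eta z)^2}-\frac1{(1-z)^2}-\frac1{(1+z)^2}.\tag{14}
$$
In particular, (7) is equivalent to $D''(0)\ge0$.

### D.1 The case $\alpha>\alpha_*$

Here $D''(0)<0$, so (8) has risk greater than one at some $s\in(0,h)$. By Lemma 1(3), every estimator with risk at most one at $0$ and $h$ agrees with (8) almost everywhere on $(-\infty,h]$. Thus no estimator has risk at most one on $\{0,s,h\}$.

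The minimax risk on these three points is attained. Indeed, averaging an estimator over each of the three cells reduces the problem to a coercive one in $\mathbb R^3$. This risk therefore exceeds one, and $K_\alpha>\rho_\alpha^2$.

### D.2 The case $\alpha\le\alpha_*$

At $\omega=1.77$, we have $\omega^2/2>1.566$ and $1+q<1.557$, so (7) fails. Hence (7) implies $\omega<1.77$, and then $\alpha<1/2$. We show that $R\le1$ in the four remaining ranges.

**Range 1: $0<y<\omega$.** Since $k>2$, convexity of the exponential gives
$$
e^s-1\le\frac sh(\omega^2-1)\le y^2\,\frac{\omega-1}{\omega+1}.
$$
Also $z^2-1=(\omega-y)(2+\omega-y)\le(2-y)(2+\omega-y)$. Consequently,
$$
(e^s-1)(z^2-1)\le y(2-y)\,\frac{(2+\omega)^2(\omega-1)}{4(\omega+1)}\le y(2-y).
$$
The last step holds because the fraction increases in $\omega$ and is below $0.99$ at $1.77$. By (13), $F\le0$.

**Range 2: $\omega\le y\le2$.** Both terms of the middle expression in (13) are nonpositive.

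**Range 3: $2\le y\le1+\omega$.** Here $0\le z\le\omega-1<\min(0.77,\omega/2)$. It suffices to prove $D''\ge0$.

If $\omega^2\le2$, the second term of (14) is at least $2(1-z)^{-2}$, and we are done.

Otherwise $h>\log2$, which gives $q<1.15$. By Bernoulli's inequality, the first term of (14) is at least
$$
\eta^2q\Big(1-\frac z{1+\omega}\Big)^{k-1}\ge\eta^2q(1-\eta qz).
$$
Expand the other terms in power series, and use $\eta>1$ in degrees three and higher. This yields
$$
D''(z)\ge\{\eta^2(1+q)-2\}+\{\eta^3(2-q^2)z+(3\eta^4-6)z^2\}+\sum_{j=4,6,\dots}\{jz^{j-1}-(j+1)z^j\}.
$$
The first bracket is nonnegative by (7). Since $\eta>1.129$, the second is at least $0.97z-1.13z^2\ge0$. Each summand is nonnegative because $z<4/5$.

**Range 4: $s>h$.** Here $T=\phi$. Put $q(s)=(1-\alpha)/s$, so that $p'=-q(s)p$. By (10),
$$
(pb)'=p^2-\{1+q(s)\}\,pb,\qquad R'=2pb-R .
$$
At $h$, we have $b=1/\omega$, and hence $pb=1/2$.

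The ratio $p^2/\{1+q(s)\}$ is proportional to $s^{2\alpha-1}/(s+1-\alpha)$, so it is decreasing. By (7), it is at most $1/2$ at $h$. Thus $(pb)'<0$ wherever $pb>1/2$, and it follows that $pb\le1/2$ for all $s\ge h$. Finally, $R'\le1-R$ and $R(h)=1$ give $R\le1$.

The estimator (8) therefore has maximum risk $\rho_\alpha^2$ on the original scale, which matches the two-point lower bound. ∎
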